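# Contrastive Learning without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss can fit a natural exponential family without knowledge of its base measure. Existing guarantees rest on conditions such as bounded scores, light tails, and curvature, so they do not hold uniformly over the family. We show that the conditional distribution can be learned at a nearly parametric rate without any such condition. Given a score class of dimension $D$, we construct an estimator whose squared Hellinger risk, uniformly over all partitions of the response into $K$ intervals, is at most $C(D+K)\log^4 n/n$. Here $C$ is an absolute constant, and the base measure, the design, and the size of the scores are arbitrary. The rate is optimal up to logarithms, and the bound extends to an oracle inequality for data from any distribution. For correctly specified linear scores, the estimator runs in polynomial time. We also prove that, in this generality, the usual contrastive estimator is polynomially suboptimal and nonparametric maximum likelihood has constant worst-case risk.

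## 1 Introduction

Preferences, ratings, and counts are often modeled by an exponential family whose natural parameter is a structured score. The structure of the score, such as linearity or low rank, is usually easier to justify than the choice of family. Chen et al. (2018) therefore leave the base measure unspecified and estimate a low-rank score matrix with a loss from which the base measure cancels. Their estimator is invariant to the base measure, but its guarantee is not. The error bound depends on the range of the responses, the range of the scores, and a curvature constant that is exponentially small in the latter even for binary responses. This leaves open whether one procedure can learn every natural exponential family from a number of samples governed by the dimension of the score.

There is reason to doubt it. As the scores grow, the attainable mean functions approximate every increasing function, and general monotone regression has squared error of order $n^{-2/3}$. The sample may also split into many groups whose responses barely overlap. The base measure then supplies a free parameter for each group.

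We show that the answer is nevertheless positive. Our method compares measurements locally. To estimate the score, we sort the sample by a candidate score and require the candidate to fit the pairs at every lag of its own ordering. To predict, we place a virtual measurement at the query and let it exchange responses with its neighbors. This produces approximate draws from the conditional distribution without estimating the base measure.

**Related Work:** Removing the base measure by conditioning goes back to Kalbfleisch (1978), and the pairwise loss is due to Liang and Qin (2000). Ning et al. (2017) and Chen et al. (2018) analyze it in high dimensions. Rathouz and Gao (2009), Luo and Tsai (2012), and Goldberg and Gorfine (2019) estimate the score and the base measure together. These results are asymptotic for a fixed distribution or rely on tail and curvature conditions. Recent guarantees for low-rank models, such as Li et al. (2026) and Huang and Gu (2026), take the family as known.

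The closest result to ours is that of Baraud and Chen (2020). For a *known* exponential family, they obtain an oracle inequality in squared Hellinger distance with remainder $D\log n/n$ and no condition on the design. We compete with all base measures simultaneously, at the cost of logarithmic factors and a necessary term $K/n$. Methods that assume only a monotone link (Ganti et al., 2015; Balabdaoui et al., 2024) cover larger models at polynomially slower rates.

Several of our tools are borrowed. Sorting by a candidate index appears in the Isotron (Kalai and Sastry, 2009), and differencing nearby observations appears in Honoré and Powell (2005). Our robust criterion uses the test statistic of Baraud and Birgé (2018). The prediction step is replica exchange (Geyer, 1991) against stored samples (Frantz et al., 1990), with the acceptance rule of Barker (1965). Its analysis adapts the sortedness test of Ergün et al. (2000).

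**Main Contribution:** (i) We prove a nearly parametric oracle inequality over all natural exponential families, together with a lower bound that matches it up to logarithms. (ii) We give a polynomial-time algorithm for correctly specified linear scores. (iii) We show that the two standard estimators do not achieve this guarantee.

**Organization:** The model is set up in §2 and the estimator in §3. We state the guarantees in §4, examine existing estimators in §5, and conclude in §6. Full proofs are in §A and §B.

**Notation:** Let $\sigma(u)=1/(1+e^{-u})$ and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $h^2\le \mathrm{TV}\le\sqrt2\,h$, that $h^2$ is convex, and that Markov kernels do not increase $h$. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

## 2 Background

We observe $2n$ independent copies $(x_i,y_i)$ of $(X,Y)\in\mathcal X\times\mathbb R$, where $n\ge2$. Let $P_X$ be the law of $X$ and $P_x$ the law of $Y$ given $X=x$. For a measure $f$ on $\mathbb R$, define
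$$Q_{t,f}(dy)=\frac{e^{ty}f(dy)}{\int e^{tu}f(du)} \tag{2.1}$$
whenever the denominator is positive and finite. Let $\mathcal F$ be a class of scores $\theta:\mathcal X\to\mathbb R$. The model is *correctly specified* if $P_x=Q_{\theta^*(x),f}$ for some $\theta^*\in\mathcal F$ and some $f$. In general, its approximation error is
$$\eta^*=\inf_{\theta\in\mathcal F,\,f}\int h^2\big(P_x,Q_{\theta(x),f}\big)\,P_X(dx),$$
where the infimum is over pairs for which (2.1) is defined at every $\theta(x)$.

**Low-Rank Pairwise Model:** The design point $x=(j,k,\ell)$ is uniform over users $j\le d_1$ and ordered pairs of distinct items $k,\ell\le d_2$. The score is $\Theta_{j,k}-\Theta_{j,\ell}$, where $\Theta$ has rank at most $r$. This is the model of Chen et al. (2018) without a bound on $\|\Theta\|_\infty$.

**Linear Model:** The design is an arbitrary distribution on $\mathbb R^p$, and $\theta(x)=\langle\beta,x\rangle$ with $\beta\in\mathbb R^p$ unrestricted. This covers canonical generalized linear models and paired comparisons on any graph.

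Since $f$ is arbitrary, accuracy must be measured at some resolution. A *cut* is an open or closed lower half-line. A partition $\mathcal J$ of $\mathbb R$ into $K$ intervals is described by $K-1$ cuts. Let $h_{\mathcal J}$ be the Hellinger distance between the induced laws on its cells. We study the risk
$$R_K=\mathbb E\sup_{|\mathcal J|\le K}\int h^2_{\mathcal J}\big(\widehat P_x,P_x\big)\,P_X(dx). \tag{2.2}$$
The integral also averages over any randomness used to answer the query $x$. Note that a binned response generally does not follow (2.1), so (2.2) does not reduce to a parametric problem with $K$ outcomes.

## 3 Localized Contrastive Learning

We estimate the score from the first $n$ measurements and predict from the remaining $n$. Every measurement and every query receives an independent uniform label in $[0,1]$, which breaks ties when we sort by a score. The absolute constants $C_0,C_1$ below are sufficiently large, and $D$ is the dimension of $\mathcal F$ defined in §4.

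**Contrastive Estimator:** The contrastive loss of a pair is
$$\ell_{ij}(\theta)=\log\Big(1+\exp\big\{-(y_i-y_j)\big(\theta(x_i)-\theta(x_j)\big)\big\}\Big).$$
Sort the first half of the sample by $\theta$. Let $\mathcal V_s(\theta)$ consist of the pairs whose positions differ by exactly $s$. Define the regret
$$\Upsilon(\theta)=\max_{1\le s<n}\ \sup_{\theta'\in\mathcal F}\sum_{\{i,j\}\in\mathcal V_s(\theta)}\Psi\big(\ell_{ij}(\theta)-\ell_{ij}(\theta')\big).$$
The *logistic version* takes $\Psi(u)=u$, and the *robust version* takes $\Psi(u)=\tanh(u/4)$. Our estimator is any $\widehat\theta\in\mathcal F$, computed from the first half, such that
$$\Upsilon(\widehat\theta)\le\inf_{\theta\in\mathcal F}\Upsilon(\theta)+C_0D\log n. \tag{3.1}$$

**Virtual Responses:** Let $m$ be the smallest power of two with $m\ge C_1\log n$. Sort the second half, together with the query $x$, by $\widehat\theta$. A size $k\in\{m,2m,4m,\dots\}$ is *available* if at least $k+1$ measurements lie on each side of $x$. Its left and right windows are the $k$ nearest measurements on the two sides, each listed in the original sample order. An available $k$ *passes* if, for some $t$, at least $k/4$ left responses are $\ge t$ and at least $k/4$ right responses are $\le t$.

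Take the largest passing $k$ and proceed as follows.

1. Start a virtual response at $v=0$.
2. In each of $k$ rounds, visit the next left measurement and then the next right measurement. On visiting $(x_j,y_j)$, replace $v$ by $y_j$ with probability $\sigma\big((\widehat\theta(x)-\widehat\theta(x_j))(y_j-v)\big)$.
3. Let $\widehat P_x$ be the empirical law of $v$ after rounds $m,2m,\dots,k$.

If no size passes, let $\widehat P_x$ be the point mass at a median of the $2m$ responses in the smallest windows. If $m$ is not available, the prediction is arbitrary.

**Why It Works?** Under (2.1), the probability that two given responses are assigned to two given scores in one order rather than the other does not involve $f$. With the true score, step 2 therefore preserves the law $P_x$ of the virtual response. With an estimated score, it perturbs this law by a Hellinger distance that the contrastive loss controls. Left neighbors readily move $v$ up and right neighbors readily move it down, so overlapping windows give rapid mixing however large the scores are. Windows are short only where the response distribution changes quickly. In such a region the odds of every cut change geometrically, so each cut matters in only logarithmically many of these regions.

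## 4 Main Results

Our only assumption concerns the score class.

**Assumption 4.1** (Dimension). There is $D\ge1$ such that, for any $M\ge1$ triples $(x_l,x_l',c_l)\in\mathcal X^2\times\mathbb R$, the vector $\big(\mathrm{sign}(\theta(x_l)-\theta(x'_l)-c_l)\big)_{l\le M}$ takes at most $(100M)^D$ values as $\theta$ ranges over $\mathcal F$.

A collection of $M$ polynomials of degree at most two in $D$ variables has at most $(100M)^D$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Hence we may take $D=p$ for the linear model and $D=r(d_1+d_2)$ for the low-rank pairwise model.

**Theorem 4.2.** Under Assumption 4.1, for every distribution of $(X,Y)$ and every $K\ge2$, the robust version satisfies
$$R_K\le C\log^3 n\cdot\Big(\eta^*+\frac{(D+K)\log n}{n}\Big). \tag{4.1}$$
If the model is correctly specified, the logistic version also satisfies (4.1), with $\eta^*=0$. The constant $C$ is absolute, and the estimator does not depend on $K$.

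*Proof Sketch.* The full proof is in §A. We first show that (3.1) makes an exchange of responses nearly invisible, on average over pairs with nearby ranks, at every scale. We then show that this property alone suffices for prediction. Although exchanges are controlled only between pairs, a sortedness argument yields an approximate global ordering of the response distributions. This ordering bounds the number of queries with short windows. $\square$

For example, let $g:\mathbb R\to[0,1]$ be monotone. Writing $g$ as an average of indicators of half-lines gives
$$\mathbb E\int\Big(\int g\,d\widehat P_x-\int g\,dP_x\Big)^2P_X(dx)\le 2R_2.$$
In a correctly specified model, conditional tail probabilities and the means of responses in $[0,1]$ are thus learned at the rate $D\log^4n/n$.

**Corollary 4.3.** In the correctly specified low-rank pairwise model, for every base measure and every $\Theta^*$ of rank at most $r$,
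$$R_K\lesssim\frac{(r(d_1+d_2)+K)\log^4n}{n}.$$
Suppose in addition that $\mathcal F$ and $\Theta^*$ are restricted to zero row sums and $\|\Theta\|_\infty\le\alpha$. Let $\beta_0$ be the minimum over $x,x'$ of $\mathbb E[(Y-Y')^2\sigma'(4\alpha|Y-Y'|)]$, where $(Y,Y')\sim P_x\otimes P_{x'}$. Then
$$\beta_0\cdot\frac{\mathbb E\|\widehat\Theta-\Theta^*\|_{\mathrm F}^2}{d_1d_2}\lesssim\frac{r(d_1+d_2)\log n}{n}.$$

*Proof.* See §B.3. $\square$

Compared with Theorem 4.4 of Chen et al. (2018), the second bound needs neither bounded responses nor an upper limit on $n$, and it involves one inverse power of the curvature instead of two. Their estimator is convex, whereas we do not have an efficient algorithm under a rank constraint. For linear scores we do.

**Proposition 4.4.** Consider the correctly specified linear model with rational data. There is an algorithm, polynomial in $n$, $p$, and the bit length of the data, that finds a logistic estimator satisfying (3.1) with probability at least $1-C/n^2$. The resulting predictor satisfies (4.1).

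*Proof.* See §B.4. $\square$

**Proposition 4.5.** Let $K\ge2$. In the linear model, and in the low-rank pairwise model with $1\le r\le\min\{d_1,d_2/2\}$, every estimator has $R_K\ge c\min\{1,(D+K)/n\}$ for some correctly specified distribution.

*Proof.* See §B.5. $\square$

## 5 Comparison with Existing Estimators

The following examples show that a new estimator is needed. Both are correctly specified linear models, and $n$ denotes a sufficiently large sample size.

**Proposition 5.1.** There is a model with $p=2$ and binary responses in which the following holds with probability at least $c$. The all-pairs loss $\sum_{i<j}\ell_{ij}$ has a minimizer $\widehat\beta$, and every prediction of $P_x(Y>1/2)$ that is nondecreasing in $\langle\widehat\beta,x\rangle$ has integrated squared Hellinger error at least $c/\sqrt n$.

**Proposition 5.2.** There is a model with $p=1$ in which the following holds. If $(\widehat\beta,\widehat f)$ maximizes $\sum_i\log Q_{\beta x_i,f}(\{y_i\})$ to within one, then $\widehat P_x=Q_{\widehat\beta x,\widehat f}$ has $R_5\ge c$.

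The proofs are in §B.6 and §B.7. In the first example, one rare response enters a linear number of pairs and outweighs all the informative measurements. In $\mathcal V_s(\theta)$, a measurement enters at most two pairs. The second example embeds the matched-pairs form of the incidental parameter problem (Neyman and Scott, 1948; Andersen, 1973) in a single base measure.

## 6 Conclusion

At resolution $K$, an unknown base measure costs about as much as $K$ additional parameters, whatever the design and the size of the scores. Localized contrasts attain this rate, while all-pairs contrasts and full likelihood do not. We have not determined the optimal logarithmic factors, and our computational guarantee covers neither rank constraints nor the robust version.

## A Proof of Theorem 4.2

Since $R_K\le1$, we may assume that $n$ exceeds an absolute constant. Fix any $\theta^*\in\mathcal F$ and $f$ allowed in the definition of $\eta^*$. Write $Q_x=Q_{\theta^*(x),f}$, $\eta(x)=h^2(P_x,Q_x)$, and $\bar\eta=\mathbb E\eta(X)$. For the logistic version, choose them so that $\eta=0$.

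Given $x,x'$ and $a\in\mathbb R$, draw $(Y,Y')\sim P_x\otimes P_{x'}$. Keep the pair with probability $\sigma(a(Y-Y'))$, and otherwise exchange its entries. The resulting law $S_a$ has density $q_a(y,y')=\sigma(a(y-y'))$ with respect to $P_x\otimes P_{x'}+P_{x'}\otimes P_x$. Define the *exchange defect*
$$e_\theta(x,x')=h^2\big(P_x\otimes P_{x'},\,S_{\theta(x)-\theta(x')}\big).$$
The exchange with $a^*=\theta^*(x)-\theta^*(x')$ preserves $Q_x\otimes Q_{x'}$. The triangle inequality therefore gives
$$e_{\theta^*}(x,x')\le4\big(\eta(x)+\eta(x')\big). \tag{A.1}$$

Write $z=(x,\xi)$ for a design point with its label. Its rank under $\theta$ is
$$U=U_\theta(z)=\mathbb P\big(\theta(X)<\theta(x)\big)+\xi\,\mathbb P\big(\theta(X)=\theta(x)\big).$$
For a random point $Z$, this rank is uniform on $[0,1]$. Primes denote independent copies. Let $\mathcal W$ be the set of widths $w=2k/n$ with $k\in\{m,2m,4m,\dots\}$ and $k\le n$. Its smallest element is $w_0=2m/n$, its largest lies in $(1,2]$, and $|\mathcal W|\lesssim\log n$. Define
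$$\mathcal E(\theta)=\max_{w\in\mathcal W}\frac1w\,\mathbb E\big[e_\theta(X,X')\,\mathbf 1\{|U-U'|\le w\}\big]\le2.$$

In the next two lemmas, $P_X$ is uniform on a list of $N=n^4$ points, with repetitions allowed. They are proved in §B.1 and §B.2.

**Lemma A.1.** We have $\mathbb E\,\mathcal E(\widehat\theta)\lesssim\bar\eta+D\log n/n$.

**Lemma A.2.** If the predictor is run with a fixed score $\theta$, then $R_K\lesssim(\mathcal E(\theta)+\bar\eta)\log^3n+K\log^4n/n$.

The two halves of the sample are independent. For such designs, the lemmas therefore give (4.1) with $\bar\eta$ in place of $\eta^*$.

For a general design, draw a list of $N$ independent points from $P_X$, and sample the $2n$ design points from the list with replacement. With probability at least $1-2/n^2$, no index is repeated. Conditionally on this event, the data have their original law, and the $N-2n$ unused points are independent of the data. By Jensen's inequality, replacing the integral in (2.2) by the average over the unused points can only increase the expectation. That average is at most $N/(N-2n)$ times the average over the whole list. Hence $R_K$ is at most twice the expected risk for the list design. The expected list average of $\eta$ is $\bar\eta$, so taking the infimum over $(\theta^*,f)$ proves the theorem. $\square$

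The same reduction, applied to the largest width in Lemma A.1, gives for every design
$$\mathbb E\,e_{\widehat\theta}(X,X')\lesssim\bar\eta+D\log n/n, \tag{A.2}$$
where $X,X'$ are independent of the data.

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma A.1

**One pair.** Fix $x,x'$ and let $e_a=h^2(P_x\otimes P_{x'},S_a)$. Set $W_a=\exp\{\lambda\Psi(\log(q_a/q_{a^*}))\}$, where $\lambda=1/2$ for the logistic version and $\lambda=1/24$ for the robust version. We claim that, under $P_x\otimes P_{x'}$,
$$\mathbb EW_a\le\min\{2,\ 1-ce_a+Ce_{a^*}\}. \tag{B.1}$$
For the logistic version, $q_{a^*}$ is the true density, so $\mathbb EW_a=1-e_a$.

For the robust version, the statistic is $\psi=(\sqrt{q_a}-\sqrt{q_{a^*}})/(\sqrt{q_a}+\sqrt{q_{a^*}})$. Proposition 3 of Baraud and Birgé (2018), which holds for any true law and any two densities, states that
$$\mathbb E\psi\le4e_{a^*}-\tfrac38e_a,\qquad\mathbb E\psi^2\le3\sqrt2\,(e_{a^*}+e_a).$$
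Now (B.1) follows from $|\psi|\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$.

**Discretization.** The variable $W_a$ increases with $a$ when $Y>Y'$, decreases when $Y<Y'$, and is constant when $Y=Y'$. Thus $a\mapsto\mathbb E[\mathrm{sign}(Y-Y')W_a]$ is nondecreasing with values in $[-2,2]$. Partition $\mathbb R$ into at most $4n+1$ intervals on each of which it varies by at most $1/n$. On each interval, $\mathbb E[\sup_aW_a-\inf_aW_a]\le1/n$.

Call two scores equivalent if, for every pair of list points, their differences have the same sign and lie in the same interval. By Assumption 4.1, there are at most $\exp(CD\log n)$ classes. Equivalent scores induce the same ranks and the same sets $\mathcal V_s$. Let $\bar e_\theta$ and $\bar W_\theta$ be the suprema of the defect and of $W$ over the class of $\theta$. By (B.1),
$$\mathbb E\bar W_\theta\le\exp\{-c\bar e_\theta+Ce_{\theta^*}+1/n\}.$$

**The sample defect.** Condition on the design points and labels. Each set $\mathcal V=\mathcal V_s(\theta_0)$ is a disjoint union of paths, and hence a union of two matchings. Pairs within a matching are independent. Cauchy–Schwarz therefore gives
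$$\mathbb E\prod_{\mathcal V}\bar W_\theta^{1/2}\le\prod_{\mathcal V}(\mathbb E\bar W_\theta)^{1/2}.$$
Apply Markov's inequality, (A.1), and a union bound over $s$ and the classes of $\theta_0$ and $\theta$. With probability at least $1-n^{-2}$, all such $\mathcal V$ and all $\theta$ satisfy
$$\sum_{\mathcal V}\Psi\big(\ell_{ij}(\theta^*)-\ell_{ij}(\theta)\big)\le\tau-c\sum_{\mathcal V}\bar e_\theta(x_i,x_j),\qquad\tau=C\Big(D\log n+\sum_{i\le n}\eta(x_i)\Big). \tag{B.2}$$
In particular, $\Upsilon(\theta^*)\le\tau$. Let $M(\theta)=\max_s\sum_{\mathcal V_s(\theta)}\bar e_\theta(x_i,x_j)$. Since $\Psi$ is odd, (B.2) also gives $\Upsilon(\theta)\ge cM(\theta)-\tau$. By (3.1), we obtain $M(\widehat\theta)\lesssim\tau$.

**The population defect.** Fix a class and a width $w$. Form two partitions of $[0,1]$, one cut at the even multiples of $w$ and one at the odd multiples, omitting cut points above $1-w$. Their cells have lengths in $[w/2,3w]$. Almost every pair of ranks within distance $w$ shares a cell in one of them. Let $e_I$ be the mean of $\bar e_\theta$ given that both ranks lie in $I$. It then suffices to bound $\sum_I|I|e_I$ for each partition.

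Let $n_I$ be the number of sample ranks in $I$. Call $I$ typical if $n|I|/2\le n_I\le2n|I|$. Let $V_I$ be the average of $\bar e_\theta$ over the sample pairs in $I$, and put
$$\Xi=\sum_{I\text{ typical}}\lfloor n_I/2\rfloor V_I.$$
Pairs in a typical cell have lag at most $6nw$. Hence $\sum_{I\text{ typical}}\binom{n_I}2V_I\le6nwM(\theta)$, which gives $\Xi\lesssim M(\theta)$.

Given $n_I$, write $V_I$ as an average over matchings, as in Hoeffding (1963). Jensen's inequality and $e^{-u}\le1-u/2$ on $[0,1]$ yield
$$\mathbb E\big[e^{-\lfloor n_I/2\rfloor V_I}\mid n_I\big]\le e^{-\lfloor n_I/2\rfloor e_I/2}.$$
Temporarily let the sample size be Poisson with mean $n$. The cells are then independent, and $I$ is atypical with probability $p_I\le2e^{-n|I|/8}$. Its factor in $\mathbb Ee^{-\Xi}$ is at most $p_I+(1-p_I)e^{-cn|I|e_I}$. The logarithm of this expression is convex in $e_I\in[0,1]$ and vanishes at zero. At one it is at most $-c'n|I|$, because $n|I|\ge m$ is large.

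Conditioning on the sample size being $n$ costs a factor of at most $e\sqrt n$. Therefore
$$\mathbb Ee^{-\Xi}\le e\sqrt n\,\exp\Big(-c'n\sum_I|I|e_I\Big).$$
Markov's inequality and a union bound show that, with probability at least $1-n^{-2}$, every $\theta$ satisfies $n\mathcal E(\theta)\lesssim M(\theta)+D\log n$. Combine this with $M(\widehat\theta)\lesssim\tau$ and take expectations. $\square$

### B.2 Proof of Lemma A.2

**Step 1: Levels.** Let $\kappa=1/100$. On the compact interval spanned by the values of $\theta^*$, the map $t\mapsto Q_{t,f}$ is stochastically increasing and continuous in total variation. Starting at the left endpoint, divide this interval into consecutive *levels*. End each level when the total variation from its starting law reaches $\kappa$, with the last level possibly incomplete. Let $b(x)$ be the index of the level containing $\theta^*(x)$. Then
$$b(x)\le b(x')+2\quad\Longrightarrow\quad Q_x(H)\ge Q_{x'}(H)-3\kappa\ \text{ for every cut }H. \tag{B.3}$$

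Let $Q,Q'$ be the laws at the two ends of a complete level. The ratio $dQ'/dQ$ is increasing, so the cut $H_0=\{dQ'/dQ<1\}$ satisfies $Q(H_0)-Q'(H_0)=\kappa$. Monotonicity of the ratio also gives
$$Q'(H)\le(1-\kappa)Q(H)\ \text{ if }H\subseteq H_0,\qquad Q'(H^c)\ge(1+\kappa)Q(H^c)\ \text{ if }H\supseteq H_0.$$
Thus the odds of $H^c$ grow by a factor of at least $1+\kappa$ across each complete level, for every nondegenerate cut $H$.

Call $H$ *active* at $x$ if $n^{-2}\le Q_x(H)\le1-n^{-2}$. It follows that the points at which a given cut is active occupy at most $C\log n$ levels.

**Step 2: Approximate ordering.** Put $e^+(x,x')=e_\theta(x,x')+\eta(x)+\eta(x')$, and define
$$\varepsilon_w(z)=\frac1w\,\mathbb E\big[e^+(x,X')\mathbf 1\{|U'-U|\le w\}\big],\qquad\varepsilon(z)=\sum_{w\in\mathcal W}\varepsilon_w(z).$$
Then $\eta(x)\le2\varepsilon_w(z)$ for each $w$, and
$$\mathbb E\varepsilon(Z)\lesssim(\mathcal E(\theta)+\bar\eta)\log n. \tag{B.4}$$

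Call $z,z'$ an *inversion* if $U<U'$ and $b(x)\ge b(x')+2$. In that case, Step 1 gives a cut $H$ such that $\mathbf 1\{y'\in H\}-\mathbf 1\{y\in H\}$ has mean at least $\kappa$ under $Q_x\otimes Q_{x'}$. Its mean under $S_{\theta(x)-\theta(x')}$ is nonpositive, because $\theta(x)\le\theta(x')$. Comparing both laws with $P_x\otimes P_{x'}$ shows that $e^+(x,x')\ge c_0$ for an absolute constant $c_0>0$.

Call $z$ *regular* if $\varepsilon(z)\le\min\{c_0/8,\kappa^2/4\}$. A regular point satisfies $\mathrm{TV}(P_x,Q_x)\le\kappa$. We claim that
$$z,z'\text{ regular and }U'-U\ge w_0\quad\Longrightarrow\quad b(x)\le b(x')+2. \tag{B.5}$$
Choose $w\in\mathcal W$ with $U'-U\le w\le2(U'-U)$. The points ranked between $z$ and $z'$ have mass at least $w/2$. Those among them that form an inversion with $z$ or with $z'$ have mass at most $w/4$. Any remaining point $z''$ satisfies $b(x)\le b(x'')+1\le b(x')+2$, which proves the claim.

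For regular $z$, define
$$\delta(z)=\min\Big\{U,\ 1-U,\ \inf\big\{|U'-U|:z'\text{ regular},\ |b(x')-b(x)|\ge3\big\}\Big\}.$$
Fix a level $b$ and $u\ge w_0$. Consider the regular points of level $b$ within rank distance $u$ of a regular point of level at least $b+3$. No two of them are $2u$ apart. Otherwise, the higher-level neighbor of the left one and the right one would violate (B.5). The same argument applies to neighbors of level at most $b-3$. Hence
$$\mathbb P\big(Z\text{ regular},\ b(X)=b,\ \delta(Z)<u\big)\le6u. \tag{B.6}$$

Call $z$ *good* if it is regular, if $U\in[w_0,1-w_0]$, and if irregular points make up at most one tenth of the mass of every rank interval with endpoint $U$. Apply the weak-type Hardy–Littlewood inequality to $u\mapsto\mathbb P(Z\text{ irregular}\mid U=u)$, and then Markov's inequality. This gives
$$\mathbb P(Z\text{ is not good})\lesssim\mathbb E\varepsilon(Z)+w_0. \tag{B.7}$$

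**Step 3: The exchange chain.** Fix a query $z$ and an available size $k$, and put $w=2k/n$. Condition on the ranks of the $(k+1)$-th neighbors on both sides. The windows are then independent i.i.d. samples from the two rank intervals between these neighbors and the query. Let $P_L,P_R$ be their response laws.

By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold for all $k$ outside an event of probability $O(n^{-2})$.

(a) The size $k$ is available if $w\le\min\{U,1-U\}$. If it is available, both rank intervals have length in $[w/4,w]$.

(b) The empirical response laws of the windows are within $1/10$ of $P_L$ and $P_R$ on every cut.

Call an available $k$ *sound* if its rank intervals have length in $[w/4,w]$ and some $t$ satisfies $P_L[t,\infty)\ge1/8$ and $P_R(-\infty,t]\ge1/8$. Soundness depends only on the conditioned ranks. Under (a) and (b), every passing size is sound.

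For sound $k$, let $\Gamma=\Gamma_L\Gamma_R$ be the kernel of one round. A left visit accepts an upward move with probability at least $1/2$. From any start, it therefore leaves $v\ge t$ with probability at least $1/16$. A right visit then accepts any response $\le t$ with probability at least $1/2$. Thus
$$\Gamma(v,\cdot)\ge\tfrac1{32}P_R\big(\cdot\cap(-\infty,t]\big)\quad\text{for all }v.$$
The right-hand side has mass at least $1/256$. By Doeblin's theorem, $\Gamma$ has a stationary law $\pi_k$, and $\Gamma^m(v,\cdot)$ is within $n^{-4}$ of $\pi_k$ in total variation for every $v$.

If $v\sim P_x$, its law after a visit to a measurement at $x'$ is the first marginal of $S_{\theta(x)-\theta(x')}$. By convexity, $h^2(P_x,P_x\Gamma_L)\le4\varepsilon_w(z)$, and likewise for $\Gamma_R$. The triangle inequality gives $h(P_x,P_x\Gamma^m)\le4m\sqrt{\varepsilon_w(z)}$. Therefore
$$h^2(Q_x,\pi_k)\lesssim m^2\varepsilon_w(z)+n^{-4}. \tag{B.8}$$

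Let $\widehat P^{(k)}$ be the output obtained with size $k$. Its $k/m$ recorded values are jointly within $n^{-3}$ in total variation of an i.i.d. sample from $\pi_k$. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) implies that the empirical law $P_l$ of $l$ i.i.d. draws from $P$ satisfies $(\sqrt{P_l(J)}-\sqrt{P(J)})^2\lesssim\log(2l/\gamma)/l$ for all intervals $J$, with probability at least $1-\gamma$. Outside a further event of probability $O(n^{-2})$, we thus have the following.

(c) For all sound $k$ and all intervals $J$, $\big(\sqrt{\widehat P^{(k)}(J)}-\sqrt{\pi_k(J)}\big)^2\lesssim m\log n/k$.

Let $T_x$ consist of the $y$ for which $Q_x(-\infty,y]<n^{-2}$ or $Q_x[y,\infty)<n^{-2}$. Then $Q_x(T_x)\le2n^{-2}$, and $\pi_k(T_x)\le2Q_x(T_x)+4h^2(Q_x,\pi_k)$. Define
$$B(z)=n^{-2}+\mathbf 1\{\text{(a), (b), or (c) fails}\}+\sum_{k\text{ sound}}\Big(h^2(Q_x,\pi_k)+\widehat P^{(k)}(T_x)\Big).$$
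This variable does not depend on the partition $\mathcal J$. By (B.8),
$$\mathbb EB(z)\lesssim m^2\varepsilon(z)+1/n. \tag{B.9}$$

**Step 4: The error at one query.** Let $z$ be good, suppose that (a)–(c) hold, and fix $\mathcal J$. Let $A(x)$ be the number of its cuts that are active at $x$. All but $A(x)+1$ consecutive cells, which we call central, are contained in $T_x$.

Suppose that some size passes, and let $\widehat k$ be the largest. If $A(x)\ge1$, apply (c) to the central cells and bound the remaining cells by their masses. If $A(x)=0$, use $h^2_{\mathcal J}\le\widehat P_x(T_x)+Q_x(T_x)$. In both cases,
$$h^2_{\mathcal J}(\widehat P_x,Q_x)\lesssim B(z)+A(x)\,m\log n/\widehat k. \tag{B.10}$$

If $\delta(z)>w_0$, choose $k$ with $w<\delta(z)\le2w$. By (a), it is available. Every regular point in its rank intervals has a response law within $4\kappa$ of $Q_x$ on all cuts. If $t$ is a median of $Q_x$, then $P_L[t,\infty)$ and $P_R(-\infty,t]$ are both at least $0.9\times0.46$. By (b), $k$ passes. Hence $\widehat k\ge n\delta(z)/4$.

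Suppose instead that no size passes. Then $\delta(z)\le w_0$ and the median is used. If $A(x)=0$ and the median lies in the central cell, the error is at most $2n^{-2}$. If $A(x)=0$ and it lies above that cell, some cut $H$ of $\mathcal J$ has $Q_x(H^c)<n^{-2}$, while (b) gives $(P_L+P_R)(H^c)/2\ge0.4$. Since $z$ is good, there is then a regular $z'$ with $|U'-U|\le w_0$ and $Q_{x'}(H^c)\ge1/4$.

For a fixed $H$, consider all regular $z$ with $Q_x(H^c)<n^{-2}$ that have such a neighbor. No two of them are $2w_0$ apart, since the neighbor of the left one and the right one would contradict (B.5) and (B.3). A median below the central cell is treated symmetrically. These errors are therefore confined to a nonrandom set $G_{\mathcal J}$ of mass at most $4Kw_0$.

Finally, if $A(x)\ge1$ and $\delta(z)\le w_0\log n$, we use $h_{\mathcal J}^2\le1$. Altogether, every good query satisfies, for all $\mathcal J$ simultaneously,
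$$h^2_{\mathcal J}(\widehat P_x,Q_x)\lesssim B(z)+A(x)\min\Big\{1,\frac{w_0\log n}{\delta(z)}\Big\}+\mathbf 1\{z\in G_{\mathcal J}\}. \tag{B.11}$$
The bound is also valid when one of (a)–(c) fails, since then $B(z)\ge1$.

**Step 5: Integration.** By (B.6), the integral of the minimum in (B.11) over the regular points of one level is at most
$$\int_0^1\min\{1,6w_0\log n/u\}\,du\lesssim w_0\log^2n.$$
Each cut is active on at most $C\log n$ levels. The last two terms of (B.11) thus integrate to at most $CKw_0\log^3n\lesssim K\log^4n/n$, uniformly in $\mathcal J$.

By (B.4), (B.7), and (B.9), the first term and the queries that are not good contribute at most $C(\mathcal E(\theta)+\bar\eta)\log^3n+C\log n/n$ in expectation. The triangle inequality lets us replace $Q_x$ by $P_x$, at the cost of a factor of two and an additional $2\bar\eta$. $\square$

### B.3 Proof of Corollary 4.3

The first claim is Theorem 4.2. For the second, let $\widehat a=\widehat\theta(x)-\widehat\theta(x')$. Conditioning on the unordered responses shows that $e_{\widehat\theta}(x,x')$ is the expected squared Hellinger distance between Bernoulli laws with logits $\widehat a(Y-Y')$ and $a^*(Y-Y')$.

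For logits $u,u'$, this distance equals $1-\cos(\phi(u)-\phi(u'))$, where $\phi=\arcsin\sqrt\sigma$ and $\phi'=\sqrt{\sigma'}/2$. Since $|\widehat a|,|a^*|\le4\alpha$, we get $e_{\widehat\theta}(x,x')\ge c\beta_0(\widehat a-a^*)^2$. With zero row sums, the average of $(\widehat a-a^*)^2$ over $x,x'$ equals $4\|\widehat\Theta-\Theta^*\|_{\mathrm F}^2/(d_1(d_2-1))$. Now apply (A.2). $\square$

### B.4 Proof of Proposition 4.4

Write $g_{ij}=(y_i-y_j)(x_i-x_j)$. Each set $\mathcal V_s(\theta)$ defines a convex *lag loss* $L(\beta)=\sum\log(1+e^{-\langle g_{ij},\beta\rangle})$ with fewer than $n$ terms. The proof of (B.2) is conditional on the design, so it applies with the observed points as the list. Hence, with probability at least $1-C/n^2$, we have $L(\beta^*)\le\inf L+\tau$ for every lag loss, where $3\le\tau\lesssim p\log n$. We may also assume that all margins $\langle g_{ij},\beta^*\rangle$ are at least $-n$, since each of these inequalities fails with probability at most $e^{-n}$.

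Suppose that $\beta^\circ$ has margins at least $-n$ on some set of pairs. On those pairs, the system
$$\langle g_{ij},\beta\rangle\ge\min\big\{\lfloor n\langle g_{ij},\beta^\circ\rangle\rfloor/n,\ n\big\}$$
is feasible and has polynomial bit length. It therefore has a solution of norm $2^{\mathrm{poly}}$. At this solution, every lag loss on those pairs is at most $L(\beta^\circ)+2$.

Apply this first to near minimizers of a single $L$. Their margins are at least $-n$, because $L(0)<n\log2$. Convex minimization over a ball then gives $v_L\in[\inf L,\inf L+3]$ in polynomial time. Apply it next to $\beta^*$. We find a ball $\mathcal B$ of radius $2^{-\mathrm{poly}}$, within distance $2^{\mathrm{poly}}$ of the origin, on which every lag loss is at most $\inf L+2\tau$.

Run the ellipsoid method (Grötschel et al., 1988). At a center $\beta$, sort the sample and examine its $n-1$ lag losses. If all satisfy $L(\beta)\le v_L+3\tau$, then $\Upsilon(\beta)\le4\tau$. This implies (3.1), because $\Upsilon\ge0$. Otherwise, some $L(\beta)$ exceeds the values of $L$ on $\mathcal B$ by more than $\tau$. Its gradient then separates $\beta$ from $\mathcal B$, with enough slack for finite precision.

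The volume bound forces termination after polynomially many steps. Stopping at that limit on the exceptional event adds $O(n^{-2})$ to the risk. Prediction requires only sorting and scanning the windows. $\square$

### B.5 Proof of Proposition 4.5

We use three families indexed by $\omega\in\{\pm1\}^M$, with $\gamma\le1/2$.

For the term $K/n$, take $\theta^*=0$ and $M=\lfloor K/2\rfloor$. Let $f$ have $M$ pairs of atoms, with masses $(1\pm\gamma\omega_l)/(2M)$, and use a partition that separates the atoms.

For the term $D/n$, let $f$ be counting measure on $\{0,1\}$. In the linear model, let $X$ be uniform on the basis vectors and $\beta=\gamma\omega$. In the pairwise model, give $\lceil d_2/2\rceil$ items score zero. Divide the remaining entries into $M\asymp r\max\{d_1,d_2\}$ blocks of comparable size. If $d_1\ge d_2$, a block is one row times one of $r$ column groups. Otherwise, it is one column times one of $r$ row groups. Fill block $l$ with $\gamma\omega_l$. The rank is at most $r$, and comparisons of a given block with zero-score items have probability of order $1/M$.

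In each family, flipping one coordinate changes the law of an observation by $O(\gamma^2/M)$ in squared Hellinger distance. The loss dominates a sum of $M$ terms, one per coordinate. For any prediction, the values of each term under the two signs add up to at least $c\gamma^2/M$. Assouad's lemma with $\gamma^2=c\min\{1,M/n\}$ gives risk at least $c'\gamma^2$. Taking the larger of the two bounds proves the claim. $\square$

### B.6 Proof of Proposition 5.1

Let $f$ be counting measure on $\{0,1\}$ and $\beta^*=(1,-\log n)$. Let $X\in\{0,1\}^2$ have independent coordinates, with $\mathbb P(X_1=0)=1/2$ and $\mathbb P(X_2=0)=1/(8\sqrt n)$. By Poisson approximation and the law of large numbers, the following hold together with probability at least $c$.

- Exactly one measurement has $X_2=1$ and $Y=1$, and it has $X_1=0$.
- Each of $(0,1)$ and $(1,1)$ occurs at least $n/3$ times.
- There are $n_0\le\sqrt n/4$ measurements with $X_2=0$, and they include all four values of $(X_1,Y)$.

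The differences $x_i-x_j$ with $y_i=1$ and $y_j=0$ then include both signs of both basis vectors. So the loss is coercive and has a minimizer. At the minimizer, $\sum w_{ij}(x_i-x_j)=0$ over these pairs, where $w_{ij}=\sigma(-\langle\widehat\beta,x_i-x_j\rangle)$.

The second coordinate of this equation shows that pairs with $x_{i2}=0$ and $x_{j2}=1$ have total weight at most $n_0$. The positive terms in the first coordinate therefore sum to at most $n_0^2+n_0<n/6$. If $\widehat\beta_1\ge0$, the pairs formed by the exceptional measurement and the points $(1,1)$ contribute at most $-n/6$, a contradiction.

Thus $\widehat\beta_1<0$, and the prediction at $(1,0)$ is at most the prediction at $(0,0)$. The true probabilities are $\sigma(1)$ and $1/2$, and each point has mass $1/(16\sqrt n)$. $\square$

### B.7 Proof of Proposition 5.2

Fix a small $\lambda>0$. Let $M=\lceil n/\lambda\rceil$ and $\beta^*=1$. Draw a stratum $s$ that equals zero with probability $1/2$ and is otherwise uniform on $\{1,\dots,M\}$. Set $X=Ts+V$, where $V$ is a fair bit. Support $f$ on the points $3s$ and $3s+1$, with
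$$\log\frac{f(3s+1)}{f(3s)}=-Ts,\qquad\log\frac{f(3s+3)}{f(3s+1)}=-T(2s+1).$$
As $T\to\infty$, the response lies in $\{3s,3s+1\}$ with probability tending to one, and $Y-3s$ becomes Bernoulli with mean $\sigma(V)$. We take $T$ large depending on $n$.

On the event that every response lies in its own stratum, let $\Lambda(\beta)$ be the logistic log-likelihood with slope $\beta$, maximized over a separate intercept for each stratum. This function is concave. It bounds the full log-likelihood at $(\beta,f')$ from above for every $f'$, because conditioning on the stratum increases each probability. For a fixed $\beta>0$, the bound is approached as $T\to\infty$. To see this, multiply $\log f$ by $\beta$ and add nearly optimal finite intercepts at the points $3s+1$.

Consider $\Lambda(1+2\gamma)-\Lambda(1+\gamma)$ for a small fixed $\gamma>0$. The strata contribute as follows.

- Stratum zero contributes at least $-C\gamma^2n-o_{\mathbb P}(n)$, since its limiting profile likelihood is smooth and maximal at one.
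- Strata with one measurement contribute nothing.
- A stratum with two measurements depends on $\beta$ only if they differ in both $V$ and $Y$. Its term is then $2\log\sigma(\pm\beta/2)$, with the plus sign having probability $\sigma(1)$. The expected derivative is $\sigma(1)-\sigma(\beta/2)\ge c$ for $\beta\le3/2$. The number of such strata is of order $\lambda n$.
- The remaining strata contain $O(\lambda^2n)$ measurements in total, and the term of each is Lipschitz with constant at most its size.

With probability tending to one, the difference is therefore at least $\gamma n(c\lambda-C\lambda^2-C\gamma)$. Choose $\lambda$ and then $\gamma$ so that this is a positive multiple of $n$. By concavity, every near maximizer has $\widehat\beta>1+\gamma$.

The fitted laws at $x=0$ and $x=1$ then satisfy
$$\widehat P_1\{1\}\widehat P_0\{0\}=e^{\widehat\beta}\,\widehat P_1\{0\}\widehat P_0\{1\}.$$
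The true laws satisfy the same relation with the factor $e$, and their four probabilities are bounded below. Hence one of the four fitted probabilities is wrong by a constant. Each of the two design points has mass $1/4$, so the five-cell partition isolating $0$ and $1$ gives $R_5\ge c$. $\square$
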